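\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[sort]{cite}
\usepackage{hyperref}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\allowdisplaybreaks

\title{Convergence and Failure of Multi-Step Minimax Q-Learning for Alternating Zero-Sum Markov Games: Sliding Mode Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines for which $n$ the one-step target of tabular minimax Q-learning can be replaced by the $n$-step return of greedy self-play. We consider finite discounted alternating zero-sum Markov games, with one uniformly sampled entry updated per iteration. Under diminishing step-sizes, the algorithm converges almost surely in every such game if and only if $n=1$, $n=2$, or $n=\infty$. With a single player, every $n$ works. For each finite $n\ge3$, we prove that there is a game, with random rewards and a discount factor close to one, in which the algorithm started from zero with small diminishing step-sizes never halves its error, with high probability. Drawing the horizon from a geometric distribution, which gives the $\lambda$-return on average, restores convergence for every $\lambda\in[0,1]$. It also yields a finite-time error bound for all constant step-sizes below a game-dependent threshold. Both conclusions come from an analysis of the sliding modes of the underlying switching system.
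\end{abstract}

\section{Introduction}

Reinforcement learning (RL) estimates the values of decisions from sampled experience~\cite{sutton}. In two-player zero-sum Markov games~\cite{shapley}, its basic algorithm is minimax Q-learning~\cite{littman}, which moves one entry of a table toward a target built from a single transition. Lee~\cite{lee} modeled this algorithm as a switching system whose mode is the current pair of greedy policies, and derived a finite-time error bound for alternating games. That work identifies an obstacle specific to games. Ordinary Q-learning is bounded below by a linear system~\cite{leehuhe}, and the minimizing player destroys this comparison. For one-step targets the obstacle only complicates the proof, because the update is still a contraction.

One-step targets propagate information slowly, and learning by self-play commonly uses longer ones~\cite{tesauro,silver}. Both players follow their greedy policies for $n$ moves, and the table is consulted at the end. The expected target is then discontinuous in the table, and it is no longer a contraction. With one player, convergence under uniform updates still follows from a one-sided comparison argument of Tsitsiklis~\cite{tsitsiklis}. This is exactly the kind of argument that is lost in games. The goal of this paper is to decide whether the loss affects only the proof or also the algorithm.

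\paragraph{Contributions}
We study finite discounted alternating games. At each iteration, one entry is drawn uniformly and independently, a rollout is generated from it, and only that entry is updated. The results are as follows.
\begin{enumerate}
\item For every finite $n\ge3$, there is a game in which $n$-step minimax Q-learning fails (\cref{thm:failure}). Start from the zero table with step-sizes $1/(k+k_0)$ and $k_0$ large. With high probability, the error never falls below half of its initial value. With a small constant step-size $\alpha$, this lasts for a number of iterations exponential in $1/\alpha$.

\item The threshold is exact. Under diminishing step-sizes, two-step targets always converge (\cref{thm:two}), and so do complete returns. Thus the safe fixed horizons are precisely $1$, $2$, and $\infty$ (\cref{thm:classification}).

\item Randomizing the horizon repairs the algorithm. A geometrically distributed horizon of any mean gives almost sure convergence under diminishing step-sizes (\cref{thm:geometric}). For constant step-sizes below a game-dependent threshold, it gives a finite-time bound consisting of an $O(\sqrt\alpha)$ term and an exponentially decaying term (\cref{thm:finite}).
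\end{enumerate}

The two cases differ in their sliding modes. With a fixed horizon $n\ge3$, a rollout can meet several decisions that were all made from the same table. Ties between actions can then attract the iterates, and the decisions at two tied states can become correlated. We turn this correlation into an amplifier of value differences and place the amplifier in a stable feedback loop. With a geometric horizon, no single state can hold the iterates on a tie. Random sampling occasionally updates one state many times in a row, and we show that this releases the iterates from ties at any number of states.

The scope of these results should be noted. The counterexamples are obtained by an existence argument, use random rewards, and have a discount factor close to one. The convergence results are stated for alternating games only. We give no explicit value for the step-size threshold in the finite-time bound.

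\paragraph{Related works}
Littman and Szepesv\'ari~\cite{littmanszepesvari} proved the asymptotic convergence of one-step minimax Q-learning. The switching system method was developed for Q-learning in~\cite{leehuhe,lee2026} and carried over to games in~\cite{lee}. Shreyas and Vijesh~\cite{shreyas} studied a different multi-step variant, in which the additional steps receive vanishing weights.

The model-based counterpart of our algorithm, with exact evaluation and unit step-size, is the method of Pollatschek and Avi-Itzhak~\cite{pai}. Van der Wal~\cite{vanderwal} and Condon~\cite{condon} showed that it can cycle, and Badger et al.~\cite{badger} showed that a well-known line-search repair also fails. Those examples do not settle the behavior under small stochastic steps. Winnicki and Srikant~\cite{winnicki} obtained convergence with multi-step rollouts by replacing the greedy policy with a sufficiently deep lookahead policy. We keep the greedy policy.

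For a single player, Tsitsiklis~\cite{tsitsiklis} proved the convergence of optimistic policy iteration with Monte Carlo and TD($\lambda$) evaluation. Oliviers and Vinnicombe~\cite{ov1} relaxed the requirement of uniform updates in the Monte Carlo case. Some restriction on update frequencies is needed even with one player~\cite{ndp,ov2,chen}. We use uniform sampling so that any failure is due to the second player.

Several tools are borrowed. Averaging over a sliding mode is classical~\cite{utkin}, and it is known that motion along an intersection of switching surfaces depends on how the switching is realized~\cite{alexander}. Tracking the Bellman residual along a Newton-type flow is the idea behind Zap Q-learning~\cite{zap}. Our induction on the set of selectable entries is in the spirit of Robinson's analysis of fictitious play~\cite{robinson}. The last step of the finite-time analysis uses the noise-cancelling error system of~\cite{leehuhe,lee}.

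\section{Preliminaries and problem formulation}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. We write $I$ for the identity matrix, $e_i$ for a standard basis vector, $\one$ for the vector of ones, and $\mathbb I\{\cdot\}$ for an indicator. Inequalities between vectors or matrices are entrywise. A matrix is Hurwitz if all its eigenvalues have negative real parts. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Two-player zero-sum Markov game}
Let $\cal S$ be a finite state-space. At state $s$, the user chooses $a$ from a finite set ${\cal A}(s)$. The adversary observes $a$ and chooses $b$ from a finite set ${\cal B}(s)$. We call $x=(s,a,b)$ an \emph{entry}. The entries at $s$ form the set ${\cal X}_s$, all entries form the set $\cal X$, and $m:=|{\cal X}|$. A \emph{move} with entry $x$ produces a next state with distribution $P(\cdot|x)$ and a bounded, possibly random, reward with mean $R(x)$. The user maximizes the expected discounted return and the adversary minimizes it. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$.

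For a table $Q\in\R^{\cal X}$, define its value and its Bellman residual by
\[
V_Q(s):=\max_{a}\min_{b}Q(s,a,b),\qquad \Delta(Q):=R+\gamma PV_Q-Q,
\]
where $P$ is viewed as an $m\times|{\cal S}|$ matrix. The map $Q\mapsto V_Q$ is $1$-Lipschitz. Hence the optimal table $Q^*$ is the unique zero of $\Delta$, and
\begin{equation}\label{eq:residual-error}
\|Q-Q^*\|\le H\|\Delta(Q)\|.
\end{equation}
The \emph{greedy entry} at $s$ consists of a maximizing $a$ and a minimizing reply $b$, with ties broken by a fixed order. Let $\Sigma_Q$ be the $|{\cal S}|\times m$ matrix whose row $s$ selects this entry, so that $\Sigma_QQ=V_Q$. Row $s$ depends only on the restriction of $Q$ to ${\cal X}_s$.

\subsection{Switching system}
A switching system $\dot z=F(z,\xi)$ has a mode $\xi$ that is determined by the region containing $z$. If the vector fields on both sides of a boundary point toward it, trajectories move along the boundary. This motion is called a \emph{sliding mode}. Its velocity is the average of the two fields, with weights that cancel the normal component~\cite{utkin}. In our problem, the boundaries are ties between entries of the table.

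\section{Multi-step minimax Q-learning}

\begin{algorithm}[t]
\caption{Multi-step minimax Q-learning}\label{algo}
\begin{algorithmic}[1]
\State Choose $Q_0$ and the distribution of a horizon $\tau\in\{1,2,\ldots,\infty\}$.
\For{$k=0,1,\ldots$}
\State Draw an entry $x_k$ and a horizon $\tau_k$.
\State Simulate $\tau_k$ moves, the first with $x_k$ and the others with the greedy entries of $Q_k$.
\State With rewards $r_0,r_1,\ldots$ and final state $s'$, set $G_k=\sum_{j<\tau_k}\gamma^jr_j+\gamma^{\tau_k}V_{Q_k}(s')$.
\State Update $Q_{k+1}=Q_k+\alpha_k\,(G_k-Q_k(x_k))\,e_{x_k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The method is given in \cref{algo}. The last term of $G_k$ is absent when $\tau_k=\infty$. The choice $\tau\equiv n$ is the \emph{$n$-step algorithm}, and $n=1$ is the algorithm of~\cite{lee}. The horizon is \emph{geometric} with parameter $\lambda\in[0,1]$ if $\Prob(\tau>j)=\lambda^j$. The expected target is then the expected $\lambda$-return, and $\lambda=1$ means $\tau\equiv\infty$. We make the following assumptions.

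\begin{assumption}\label{as:sampling}
The entry $x_k$ is uniform on $\cal X$, and $\tau_k$ is distributed as $\tau$. They are independent of each other and of the history ${\cal F}_k$ before iteration $k$.
\end{assumption}
\begin{assumption}\label{as:bounds}
Rewards lie in $[-1,1]$, and $\|Q_0\|\le1$.
\end{assumption}
\begin{assumption}\label{as:steps}
The step-sizes $\alpha_k\in(0,1]$ are deterministic and nonincreasing.
\end{assumption}

We call the step-sizes \emph{diminishing} if, in addition, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $\alpha_{k+1}/\alpha_k\to1$. By induction, $|G_k|\le H$ and $\|Q_k\|\le H$.

\subsection{The algorithm as a stochastic switching system}
Write $\Sigma_k:=\Sigma_{Q_k}$, $\Delta_k:=\Delta(Q_k)$, and $\beta_k:=\alpha_k/m$. Define
\[
\Phi(\Sigma):=\sum_{j\ge0}\Prob(\tau>j)(\gamma P\Sigma)^j,\qquad
\Psi(\Sigma):=\E[(\gamma P\Sigma)^\tau],\qquad \bar\gamma:=\E[\gamma^\tau]\le\gamma .
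\]
Then $(I-\gamma P\Sigma)\Phi(\Sigma)=I-\Psi(\Sigma)$, and $\Psi(\Sigma)$ is nonnegative with row sums $\bar\gamma$. Expanding $G_k-Q_k(x_k)$ into temporal differences gives
\begin{equation}\label{eq:Q}
Q_{k+1}=Q_k+\beta_k\Phi(\Sigma_k)\Delta_k+\alpha_kw_k .
\end{equation}
Here $\E[w_k|{\cal F}_k]=0$, $\|w_k\|\le4H$, and $\E[w_k(x)^2|{\cal F}_k]\le4H^2/m$.

The change of the value splits as
\[
V_{Q_{k+1}}-V_{Q_k}=\Sigma_k(Q_{k+1}-Q_k)+\ell_k,\qquad \ell_k:=(\Sigma_{k+1}-\Sigma_k)Q_{k+1}.
\]
We call $\ell_k$ the \emph{switching defect}. It satisfies $\|\ell_k\|\le4H\alpha_k$. The residual therefore obeys
\begin{equation}\label{eq:residual}
\Delta_{k+1}=A_k\Delta_k-\alpha_k(I-\gamma P\Sigma_k)w_k+\gamma P\ell_k,\qquad A_k:=(1-\beta_k)I+\beta_k\Psi(\Sigma_k).
\end{equation}
Since $\|A_k\|=1-\beta_k(1-\bar\gamma)$, the linear part is stable under arbitrary switching. Only the defect can prevent convergence. It vanishes unless the greedy policy changes, but in a sliding mode it has the same order as the drift.

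\subsection{The single-player case}
With one player the defect has a fixed sign. For comparison, we recall how the argument of~\cite{tsitsiklis} uses this fact.

\begin{proposition}\label{prop:mdp}
If $|{\cal B}(s)|=1$ for all $s$ and the step-sizes are diminishing, then $Q_k\to Q^*$ almost surely for every horizon distribution.
\end{proposition}
\begin{proof}
Suppose that a bounded sequence satisfies
$Y_{k+1}\ge(1-\beta_k)Y_k+\beta_k(B_kY_k+o(1))+\alpha_kw'_k$,
where $B_k\ge0$, $\|B_k\|\le\gamma$, and $w'_k$ are bounded martingale differences. Subtracting the solution of $W_{k+1}=(1-\beta_k)W_k+\alpha_kw'_k$, which tends to zero, shows that $\liminf Y_k\ge0$.

Here $\ell_k\ge0$, so \eqref{eq:residual} gives $\liminf\Delta_k\ge0$. This implies $\limsup(Q_k-Q^*)\le0$. It also gives
\[
\Phi(\Sigma_k)\Delta_k\ge\Delta_k-o(1)\ge(\gamma P\Sigma_{Q^*}-I)(Q_k-Q^*)-o(1).
\]
Applying the first observation to \eqref{eq:Q} yields $\liminf(Q_k-Q^*)\ge0$.
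\end{proof}

\section{Convergence with at most two steps}

When $\tau\le2$, the matrix $\Phi(\Sigma)$ is affine in $\Sigma$. Fast switching between policies is then equivalent to using their mixture.

\begin{theorem}\label{thm:two}
If $\tau\le2$ almost surely and the step-sizes are diminishing, then $Q_k\to Q^*$ almost surely in every alternating game.
\end{theorem}
\begin{proof}
Let ${\cal G}(Q)$ be the set of stochastic matrices whose row $s$ is supported on $\{x\in{\cal X}_s:Q(x)=V_Q(s)\}$. The right-hand side of
\begin{equation}\label{eq:inclusion}
\dot Q\in\{\Phi(\Sigma)\Delta(Q):\Sigma\in{\cal G}(Q)\}
\end{equation}
has nonempty compact convex values, a closed graph, and linear growth. Interpolate the bounded sequence \eqref{eq:Q} linearly, with time increments $\beta_k$. By~\cite[Propositions~1.3 and~1.4, Theorem~4.2]{bhs}, almost surely the time shifts of the interpolation are relatively compact under locally uniform convergence, and every limit as the shift tends to infinity solves \eqref{eq:inclusion}.

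Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Thus, along a solution and for almost every time, $\dot V_Q=\Sigma\dot Q$ for all $\Sigma\in{\cal G}(Q)$. For the matrix $\Sigma$ that realizes \eqref{eq:inclusion}, we obtain
\[
\dot\Delta=-(I-\gamma P\Sigma)\Phi(\Sigma)\Delta=-\Delta+\Psi(\Sigma)\Delta .
\]
Hence $\|\Delta(T)\|\le e^{-(1-\gamma)T}\|\Delta(0)\|$. Since $\|\Delta_k\|\le2H$, it follows that $\limsup_k\|\Delta_k\|\le2He^{-(1-\gamma)T}$ for every $T$. The conclusion follows from \eqref{eq:residual-error}.
\end{proof}

\section{Failure with three or more steps}

Fix a finite $n\ge3$ and let $\tau\equiv n$. We first describe a kind of sliding equilibrium that captures the iterates, and then build a game that has one. Assumption~\ref{as:bounds} is suspended until the last step, where it is restored by rescaling.

\subsection{Sliding equilibria}
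We use two kinds of states. A \emph{plain} state has one entry. A \emph{switch} $t$ has two entries, $(t,0)$ and $(t,1)$, and one player, its owner, chooses between them. The switches are divided into groups. A group is either a \emph{single} switch or a \emph{pair}, consisting of a \emph{leader} and a \emph{follower}. Such a game is \emph{separated} if the following conditions hold.
\begin{enumerate}[(S1)]
\item Every path from a switch to a switch of another group has more than $n$ moves.
\item Each leader $s$ has a plain state $w_s$ from which every rollout starting with $(s,0)$ makes its second move. No other move of a rollout starting at a switch is made from $w_s$.
\end{enumerate}

Let $\xi_t\in\{0,1\}$ indicate the entry used at $t$. Let $F(Q,\xi)(x)$ be the expected $n$-step target of $x$ under the choices $\xi$, with terminal values $V_Q$, minus $Q(x)$. It is Lipschitz in $Q$. By (S1), it is a sum of terms that each depend on the choices of only one group. The \emph{gap} of a switch and its drift are
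\[
u_t:=Q(t,1)-Q(t,0),\qquad d_t(Q,\xi):=F(Q,\xi)(t,1)-F(Q,\xi)(t,0).
\]
The drift $d_t$ depends only on the choices in the group of $t$.

Let $\cal T$ be the subspace on which all gaps vanish. We identify $Q\in{\cal T}$ with $V=V_Q\in\R^{\cal S}$. On $\cal T$, the field $F$ is affine in $Q$ and does not depend on the owners.

If a function on $\{0,1\}$ takes values of strictly opposite signs, exactly one distribution gives it mean zero. We call this its \emph{balancing distribution}.

\begin{definition}
A table $Q$ is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item For each single switch $t$, the drift $d_t$ has strictly opposite signs at $\xi_t=0$ and $\xi_t=1$.
\item For each follower $t$ with leader $s$, the same holds at both values of $\xi_s$, and the signs do not depend on $\xi_s$.
\item For each pair, let $\bar d_s(Q,\xi_s)$ be the mean of $d_s$ when $\xi_t$ has the balancing distribution of $d_t$ given $\xi_s$. Then $\bar d_s$ has strictly opposite signs at $\xi_s=0$ and $\xi_s=1$.
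\end{enumerate}
\end{definition}

For a regular table, let $\nu_Q$ be the distribution of $\xi$ under which the groups are independent, each single switch balances $d_t$, each leader balances $\bar d_s$, and each follower balances $d_t$ conditionally on its leader. Define
\[
\bar F(Q):=\E_{\xi\sim\nu_Q}[F(Q,\xi)].
\]
All gap drifts have mean zero, so $\bar F(Q)\in{\cal T}$. The restriction of $\bar F$ to the regular part of $\cal T$ is smooth.

A \emph{trap} is a regular table $\bar Q\in{\cal T}$ at which $\bar F$ vanishes and its Jacobian on $\cal T$ is Hurwitz. Given a trap, we assign a switch to the user if its drift under choice $1$ is negative, and to the adversary otherwise. For a leader we use $\bar d_s$. With these owners, greedy play makes each of these drifts push its gap toward zero.

The distribution $\nu_Q$ describes the algorithm when leaders switch much less often than followers. Large reward noise produces this separation, because it keeps a leader's gap on one side of zero for many iterations. The next result is proved in Appendix~\ref{app:averaging}.

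\begin{proposition}\label{prop:averaging}
Let $\bar Q$ be a trap of a separated game with $\gamma<1$, and let $\varrho>0$. To the reward of every move from a state $w_s$, add an independent random term equal to $\pm M^2/\gamma$ with equal probabilities. If $M$ is large enough, there are $C,c>0$ such that, for $Q_0=\bar Q$ and all step-sizes satisfying Assumption~\ref{as:steps},
\[
\Prob\big(\|Q_k-\bar Q\|>\varrho\text{ for some }k\le K\big)\le C\sum_{k<K}e^{-c/\alpha_k},\qquad 1\le K\le\infty .
\]
\end{proposition}

\subsection{Networks and their responses}
In this subsection we set $\gamma=1$. This is legitimate because $F$ involves only $n$ moves. Coordinates of $\R^n$ are indexed by $0,\ldots,n-1$ modulo $n$, and $S$ is the cyclic shift $(Sh)_j=h_{j-1}$.

A \emph{network} is a separated game that contains a ring $c_0\to c_1\to\cdots\to c_{n-1}\to c_0$ of plain states and an absorbing plain state $o$, all with zero rewards. The field $F$ vanishes identically at these states. We fix $V(o)=0$ and regard $b_j:=V(c_j)$ as parameters. The other coordinates of $\cal T$ are called \emph{internal}. The nominal parameter is
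\[
\bar b:=(1,2,4,\ldots,2^{n-1}).
\]
For every $i$, the cyclic shifts of $\bar b-\bar b_i\one$ span $\R^n$. Indeed, its Fourier coefficients are $2^n-1-n2^i$ and $(2^n-1)/(2\omega-1)$ for the $n$-th roots of unity $\omega\ne1$, and none is zero.

A network is \emph{stable} if it comes with a regular zero of $\bar F$ in $\cal T$ at which $b=\bar b$ and the internal Jacobian is Hurwitz. The implicit function theorem then gives a smooth family of zeros $V^b$ for $b$ near $\bar b$.

A \emph{port} is a distribution on states from which every path visits only plain states, other than the states $w_s$, at times $0,\ldots,n-1$. Its \emph{response} is the map $h$ given by
\[
h_j(b):=\E\big[r_0+\cdots+r_{j-1}+V^b(s_j)\big],\qquad 0\le j<n,
\]
where $s_0$ is drawn from the port. A rollout that reaches the port with $j$ moves left thus collects $h_j$ on average. Let $\cal K$ be the set of pairs $(h(\bar b),Dh(\bar b))\in\R^n\times\R^{n\times n}$ over all ports of all stable networks. We will show that every pair belongs to $\cal K$.

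Networks can be placed side by side with a common ring and a common state $o$. Each construction below adds new states whose moves lead to new states or to old ports. This preserves (S1) and the old instances of (S2). The Jacobian is block triangular, so only the new block needs to be checked.

\begin{lemma}\label{lem:basic}
The maps $b\mapsto b$ and $b\mapsto0$ are responses. Responses are closed under convex combinations, cyclic shifts, and addition of constant multiples of $\one$. In particular, $\cal K$ is convex.
\end{lemma}
\begin{proof}
The first two maps are the responses of $c_0$ and $o$. A mixture of ports is a port. Add a plain state that moves to a port with response $h$ and receives reward $a$. Its equation is $\dot V=a+h_{n-1}-V$, and its response is $Sh+a\one$. Repeating this operation gives the remaining claims, since $S^n=I$.
\end{proof}

Two further pieces will be used. Rewards are zero unless specified.

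A \emph{link} of weight $\epsilon$ from an entry to a switch $t$ diverts the move of that entry, with probability $\epsilon$, into a new chain of $n-2$ plain states leading to $t$. The diverted move may carry a reward. A rollout that starts with this entry and takes the link makes exactly its last move from $t$.

The \emph{outlet} of $t$ is a new chain of $n$ plain states leading to $t$. Its first state is a port. By the equilibrium equations of the chain, coordinate $j$ of its response is the expected payoff of $j$ moves from $t$, including the final value, averaged over $\nu_Q$.

The first construction provides arbitrarily large derivatives of either sign.

\begin{lemma}[Single switch]\label{lem:single}
For all indices $i,l$ and either sign, there are $(h_\epsilon,J_\epsilon)\in{\cal K}$, for small $\epsilon>0$, such that $h_\epsilon$ stays bounded and
\[
\epsilon J_\epsilon\longrightarrow\pm\frac{S^l(\bar b-\bar b_i\one)\,e_i^T}{\bar b_{i+1}-\bar b_i}\qquad\text{as }\epsilon\to0 .
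\]
\end{lemma}
\begin{proof}
Consider two responses: the cyclic shift of $b$ with last coordinate $b_i$, and the constant $\bar b_i\one$. Call them $f$ and $g$, in either order. Add a single switch $t$ whose entries $(t,1)$ and $(t,0)$ lead to the ports of $f$ and $g$, respectively. Add a link of weight $\epsilon$ and reward $a$ from $(t,1)$ to $t$, and add the outlet of $t$.

Substitute $b=\bar b+\epsilon b'$. With $f$ and $g$ evaluated at $\bar b$,
\[
d_t/\epsilon=\pm b'_i+a-\bar b_i+g_0+(f_0-g_0)\xi_t+O(\epsilon),\qquad f_0-g_0=\pm(\bar b_{i+1}-\bar b_i).
\]
Both signs are $+$ if $f$ is the shift of $b$, and both are $-$ otherwise. The left-hand side extends smoothly to $\epsilon=0$. Choose $a$ so that, at $\epsilon=0$, the balancing probability of $\xi_t=1$ is
\[
p=\frac12-\frac{b'_i}{\bar b_{i+1}-\bar b_i}.
\]
Then $\bar F$ also extends smoothly to $\epsilon=0$ for small $b'$.

At $\epsilon=0$, the equation at $t$ is $\dot V(t)=\bar b_i-V(t)$, and no rollout ends in a new chain. The new block of the Jacobian is therefore triangular with diagonal entries $-1$. Its equilibrium gives the outlet response $S(pf+(1-p)g)$. By the implicit function theorem, a regular equilibrium with a Hurwitz block exists for small $\epsilon>0$ and is smooth in $(\epsilon,b')$. Hence
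\[
\epsilon D_bh=D_{b'}h\longrightarrow-\frac{S(f-g)e_i^T}{\bar b_{i+1}-\bar b_i}.
\]
The two orders of $f$ and $g$ give both signs, and \cref{lem:basic} gives all shifts.
\end{proof}

The second construction uses correlated switching to produce values that are not averages of its inputs. Let ${\cal K}_0\subset\R^n$ be the projection of $\cal K$ on its first component, and let $\cal H$ be the closure of ${\cal K}_0$.

\begin{lemma}[Pair of switches]\label{lem:pair}
If $f,g\in{\cal H}$, then
\[
f+\frac\delta4\,e_{n-2}\in{\cal H},\qquad\text{where }\delta:=(f_{n-1}-f_{n-2})-(g_{n-1}-g_{n-2}).
\]
\end{lemma}
\begin{proof}
The convex set ${\cal K}_0$ has nonempty interior, since it contains $0$ and all shifts of $\bar b-\bar b_0\one$. By continuity, we may assume that $f,g\in{\cal K}_0$, $\delta\ne0$, and $f_0-f_{n-1}\ne g_0-g_{n-1}$. After adding a constant to $g$, we have
\[
f_{n-1}=g_{n-1},\qquad f_0\ne g_0,\qquad \delta=g_{n-2}-f_{n-2}.
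\]
We work at $b=\bar b$. Add a leader $s$, a follower $t$, and a plain state $w_s$, with the moves
\[
(s,1)\to t,\qquad(s,0)\to w_s,\qquad(t,1)\to f,\qquad(t,0)\to g,\qquad w_s\to f.
\]
Here $f$ and $g$ stand for the corresponding ports, and the last move has reward $\delta/2$. Add the outlet of $s$. Finally, add a link of weight $a_1\epsilon$ to $t$ and a link of weight $a_2\epsilon$ to $s$, each starting from one of the entries of $t$. A rollout from $t$ cannot move from $s$ before its last move, so (S2) holds.

At $\epsilon=0$, the equilibrium values are
\begin{equation}\label{eq:pair-values}
V(w_s)=f_{n-1}+\frac\delta2,\qquad V(t)=f_{n-1},\qquad V(s)=f_{n-2}+\frac\delta2,
\end{equation}
where the last one is the target of $(s,0)$. Since $f_{n-1}=g_{n-1}$, the quotient $d_t/\epsilon$ extends smoothly to $\epsilon=0$. At \eqref{eq:pair-values}, its value there is
\[
a_0\pm a_1(f_0-g_0)\xi_t\pm a_2\big(V(t)-V(w_s)\big)\xi_s .
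\]
Each sign is $+$ or $-$ according to whether the link starts from $(t,1)$ or $(t,0)$. The constant $a_0$ can be set freely by a link reward. Both $f_0-g_0$ and $V(t)-V(w_s)=-\delta/2$ are nonzero. Thus, for any $\vartheta\in(0,1/2)$, we can arrange that this expression equals
\[
\vartheta+(1-2\vartheta)\xi_s-\xi_t .
\]
The follower is then regular, and $\xi_t=\xi_s$ with conditional probability $1-\vartheta$. Moreover, $d_s=\delta(\frac12-\xi_t)$ at $\epsilon=0$. So the leader is regular and makes each choice with probability $1/2$.

At $\epsilon=0$, each of the three coordinates in \eqref{eq:pair-values} relaxes to the stated value at unit rate. No rollout ends in a new chain, and $\nu_Q$ does not depend on the values on these chains. The new block is again triangular with diagonal entries $-1$, and the equilibrium persists for small $\epsilon>0$.

As $\epsilon\to0$, the outlet response tends to the vector $h$ with $h_0=f_{n-2}+\delta/2$ and
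\[
h_j=\frac12\big((1-\vartheta)f_{j-2}+\vartheta g_{j-2}\big)+\frac12\Big(f_{j-2}+\frac\delta2\Big),\qquad1\le j<n .
\]
Letting $\vartheta\to0$ gives $S^2f+\frac\delta4\one+\frac\delta4e_0\in{\cal H}$. Subtracting the constant and shifting back proves the claim.
\end{proof}

\begin{proposition}\label{prop:universal}
We have ${\cal K}=\R^n\times\R^{n\times n}$.
\end{proposition}
\begin{proof}
Let $\cal Y$ be the set of difference vectors $y_j=h_{j+1}-h_j$ with $h\in{\cal H}$. It is a closed, convex, shift-invariant subset of the hyperplane $\one^Ty=0$, and it contains zero and a nonzero vector. By \cref{lem:pair}, it is closed under the operation
\begin{equation}\label{eq:operation}
(y_{j-1},y_j)\longmapsto\Big(y_{j-1}+\frac{y_j-a}{4},\;y_j-\frac{y_j-a}{4}\Big),
\end{equation}
which leaves the other coordinates unchanged. Here $j$ is any index and $a$ is any coordinate of any vector in $\cal Y$.

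Suppose that $\cal Y$ is bounded, and let $M_+>0>M_-$ be the extreme values of its coordinates. If $y_{j-1}=M_+$, then \eqref{eq:operation} with $a=M_-$ forces $y_j=M_-$. Similarly, $y_{j-1}=M_-$ forces $y_j=M_+$. Hence a vector with one extreme coordinate has only extreme coordinates. Take such a vector with $(y_0,y_1)=(M_+,M_-)$, and apply \eqref{eq:operation} with $j=1$ and $a=M_+$. Coordinate $1$ is no longer extreme. Since $n\ge3$, coordinate $2$ is unchanged and still extreme. This is a contradiction.

Thus $\cal Y$ is unbounded. Because coordinates sum to zero, $a$ can be any real number. Applying \eqref{eq:operation} to $y=0$ gives every multiple of $e_{j-1}-e_j$, so $\cal Y$ is the whole hyperplane and ${\cal H}=\R^n$. A dense convex subset of a finite-dimensional space is the whole space. Therefore ${\cal K}_0=\R^n$.

By \cref{lem:single}, the recession cone of the closure of $\cal K$ contains the vectors $(0,\pm S^l(\bar b-\bar b_i\one)e_i^T)$. These generate $\{0\}\times\R^{n\times n}$. So $\cal K$ is dense, and convexity completes the proof.
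\end{proof}

\subsection{Closing the loop}
We can now feed the output of a network back into its ring.

\begin{theorem}[Failure]\label{thm:failure}
For every finite $n\ge3$, there are an alternating game and constants $C,c>0$ with the following properties. The game has $\gamma<1$, random rewards in $[-1,1]$, at most two entries per state, and $Q^*\ne0$. For $Q_0=0$ and all step-sizes satisfying Assumption~\ref{as:steps}, the $n$-step algorithm satisfies
\begin{equation}\label{eq:failure}
\Prob\Big(\|Q_k-Q^*\|<\tfrac12\|Q_0-Q^*\|\text{ for some }k\le K\Big)\le C\sum_{k<K}e^{-c/\alpha_k},\qquad1\le K\le\infty .
\end{equation}
\end{theorem}
\begin{proof}
By \cref{prop:universal}, some stable network has a port with $h(\bar b)=\bar b$ and $Dh(\bar b)=0$. Add a chain $p_0\to\cdots\to p_{n-1}$ of plain states leading to this port. Its equilibrium values are $V^b(p_j)=h_j(b)$. Let the move from $c_{n-1}$ go to $p_0$ with probability $\epsilon$, and to $c_0$ otherwise. Ports remain ports, so the game remains separated.

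A rollout diverted with $j$ moves left now ends at $p_j$ instead of $c_j$. At the nominal equilibrium these states have equal values. The equilibrium and its regularity are therefore unchanged. The ring equations become $\dot b_j=\epsilon(V(p_j)-b_j)$.

Let $y$ and $z$ denote the deviations of the internal coordinates and of $b$. The linearization has the form
\[
\dot y=(A+O(\epsilon))y+(B+O(\epsilon))z,\qquad\dot z=\epsilon(Ly-z),
\]
where $A$ is Hurwitz and $-LA^{-1}B=Dh(\bar b)=0$. Put $y'=y+A^{-1}Bz$, and let $W\succ0$ solve $A^TW+WA=-I$. The derivative of $y'^TWy'+\|z\|_2^2$ is at most
\[
-\|y'\|_2^2-2\epsilon\|z\|_2^2+C\epsilon\big(\|y'\|_2^2+\|y'\|_2\|z\|_2\big).
\]
This is negative definite for small $\epsilon$. Fix such an $\epsilon$.

By the implicit function theorem, a regular equilibrium $\bar Q$ with a Hurwitz Jacobian in these coordinates persists for $\gamma<1$ close to one. The remaining coordinate obeys $\dot V(o)=-(1-\gamma^n)V(o)$, so $\bar Q$ is a trap. Its Bellman residual at $c_0$ is close to $\bar b_1-\bar b_0=1$. Hence $\bar Q\ne Q^*$.

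Assign the owners as prescribed, and apply \cref{prop:averaging} with $\varrho=\frac12\|\bar Q-Q^*\|$. The added noise does not change $Q^*$. Finally, add $\gamma V_{\bar Q}(s')-V_{\bar Q}(s)$ to the reward of every move from $s$ to $s'$. Since $\bar Q\in{\cal T}$, this potential-based shaping~\cite{ng} subtracts $\bar Q$ from $Q^*$ and from all iterates, and leaves all choices unchanged. The initial table becomes zero. Rescaling the rewards into $[-1,1]$ gives \eqref{eq:failure}.
\end{proof}

For $\alpha_k=1/(k+k_0)$, the right-hand side of \eqref{eq:failure} with $K=\infty$ tends to zero as $k_0\to\infty$. For a constant step-size $\alpha$, it is at most $Ce^{-c/(2\alpha)}$ whenever $K\le e^{c/(2\alpha)}$. In particular, this game admits no finite-time bound of the form $C\sqrt\alpha+C(1-c\alpha)^k$.

\section{Finite-time analysis with geometric horizons}

Let the horizon be geometric with parameter $\lambda\in[0,1]$, and put $\theta:=\lambda\gamma$. Then
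\[
\Phi(\Sigma)=(I-\theta P\Sigma)^{-1},\qquad1-\bar\gamma=\frac{1-\gamma}{1-\lambda\gamma}.
\]
Changing the policy at one state is a rank-one change of the matrix being inverted. We use this fact to show that the switching defect is negligible on average.

\subsection{Bound on the switching defect}
We examine the iterates on the scale of a single step, where the residual is nearly constant. Put $D:=2Hm$. Fix a vector $\Delta$ with $\|\Delta\|\le2H$, and let $v(\Sigma):=(I-\theta P\Sigma)^{-1}\Delta$.

Consider an adapted sequence $(z_k,\Sigma_k)_{0\le k\le N}$, where $z_k\in\R^{\cal X}$ and $\Sigma_k$ selects one entry at each state. We call it \emph{$\varepsilon$-admissible} if there are ${\cal F}_{k+1}$-measurable entries $x_k$, uniform given ${\cal F}_k$, such that:
\begin{enumerate}[({A}1)]
\item $z_{k+1}-z_k$ is a multiple of $e_{x_k}$, and $\Sigma_{k+1}$ differs from $\Sigma_k$ at most at the state of $x_k$;
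\item $\|z_{k+1}-z_k\|\le D$ and $\|\Sigma_{k+1}z_{k+1}-\Sigma_kz_k\|\le D$;
\item $\|\E[z_{k+1}-z_k|{\cal F}_k]-v(\Sigma_k)\|\le\varepsilon$.
\end{enumerate}
The following lemma is proved in Appendix~\ref{app:defect}.

\begin{lemma}\label{lem:defect}
For every $\eta>0$, there are $\varepsilon>0$ and $C_\eta$, depending only on $\eta$, $m$, and $\gamma$, such that every $\varepsilon$-admissible sequence satisfies
\[
\E\Big\|\sum_{k<N}(\Sigma_{k+1}-\Sigma_k)z_{k+1}\Big\|\le\eta N+C_\eta .
\]
\end{lemma}

\begin{proposition}\label{prop:block}
For every $\eta>0$, there are $N$ and $\varepsilon_0>0$ such that, whenever $\alpha_k\le\varepsilon_0$ and $\alpha_{k+N}\ge(1-\varepsilon_0)\alpha_k$,
\begin{equation}\label{eq:block}
\E\big[\|\Delta_{k+N}\|\,\big|\,{\cal F}_k\big]\le\|\Delta_k\|\prod_{j=k}^{k+N-1}\big(1-\beta_j(1-\bar\gamma)\big)+3\eta N\beta_k .
\end{equation}
\end{proposition}
\begin{proof}
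Condition on ${\cal F}_k$. The sequence $(Q_{k+j}/\beta_k,\Sigma_{k+j})_{0\le j\le N}$ satisfies (A1) and (A2). By \eqref{eq:Q}, it satisfies (A3) with $\Delta=\Delta_k$ and an error of order $N\varepsilon_0$. So \cref{lem:defect} applies if $\varepsilon_0$ is small given $N$.

Unroll \eqref{eq:residual} over the block. Every partial product of the matrices $A_j$ is within $2N\beta_k$ of $I$. The noise and the defect thus contribute at most
\[
\beta_k\big(C\sqrt N+\eta N+C_\eta\big)+CN^2\beta_k^2
\]
to the expected norm. Choosing first $N$ large and then $\varepsilon_0$ small gives \eqref{eq:block}.
\end{proof}

\subsection{Convergence and error bound}

\begin{theorem}[Convergence]\label{thm:geometric}
For every alternating game, every geometric horizon with $\lambda\in[0,1]$, and diminishing step-sizes, $Q_k\to Q^*$ almost surely.
\end{theorem}
\begin{proof}
Fix $\eta$ and take $N$ from \cref{prop:block}. Put $y_i:=\|\Delta_{iN}\|$, and let $1-a_i$ be the product in \eqref{eq:block} at $k=iN$. For large $i$, we have $a_i\ge N\beta_{iN}(1-\bar\gamma)/2$, and hence
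\begin{equation}\label{eq:scalar}
y_{i+1}\le(1-a_i)y_i+a_i\frac{6\eta}{1-\bar\gamma}+\zeta_i,\qquad\zeta_i:=y_{i+1}-\E[y_{i+1}|{\cal F}_{iN}].
\end{equation}
Here $|\zeta_i|\le Ca_i$, $\sum_ia_i=\infty$, and $\sum_ia_i^2<\infty$. The martingale $\sum_i\zeta_i$ converges, so $\limsup_iy_i\le6\eta/(1-\bar\gamma)$ almost surely. The variation within a block tends to zero, and $\eta$ is arbitrary. Therefore $\Delta_k\to0$, and \eqref{eq:residual-error} completes the proof.
\end{proof}

\begin{theorem}[Finite-time bound]\label{thm:finite}
For every alternating game and every geometric horizon with $\lambda\in[0,1]$, there is $\bar\alpha>0$ such that, for all constant step-sizes $\alpha\le\bar\alpha$ and all $k\ge0$,
\begin{equation}\label{eq:finite}
\E\|Q_k-Q^*\|\le\frac{5(1-\lambda\gamma)\sqrt{\alpha\ln(2m)}}{(1-\gamma)^2}+\frac{6}{1-\gamma}\,\rho^k,\qquad\rho:=1-\frac{\alpha(1-\gamma)}{m(1-\lambda\gamma)} .
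\end{equation}
\end{theorem}
\begin{proof}
Write $E_k:=Q_k-Q^*$ and $\beta:=\alpha/m$. We have $\|\Sigma_QQ^*-V_{Q^*}\|\le2\|Q-Q^*\|$, and there are finitely many selection matrices. So there is $g\in(0,1]$ such that $\|Q-Q^*\|\le g$ implies $\Sigma_QQ^*=V_{Q^*}$.

For small constant $\alpha$, \eqref{eq:scalar} holds for all $i$, with $1-a_i=\rho^N$. After unrolling it, the squared bounds on the martingale increments sum to $O(\alpha)$. Choose $\eta$ small relative to $g$. Azuma's inequality, \eqref{eq:residual-error}, and $\|\Delta_0\|\le3$ then give
\begin{equation}\label{eq:tail}
\Prob\big(\|E_k\|>3H\rho^k+g/8\big)\le e^{-c/\alpha}\qquad\text{for all }k .
\end{equation}
Indices within a block change the estimate only by $O(N\alpha)$.

Let $k_0$ be the first index with $3H\rho^{k_0}\le g/2$. For small $\alpha$, we have $\rho\ge1/2$ and $2He^{-c/\alpha}\le g/8$. Consequently,
\[
\E\|E_k\|\le3H\rho^k+g/4\le6H\rho^k\qquad\text{for }k\le k_0 .
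\]

For $k\ge k_0$, rewrite \eqref{eq:Q} as the affine switching system
\[
E_{k+1}=A_kE_k+\beta q_k+\alpha w_k,\qquad q_k:=\gamma\Phi(\Sigma_k)P(\Sigma_kQ^*-V_{Q^*}).
\]
The affine term vanishes when $\|E_k\|\le g$, so $\E\|q_k\|\le2H^2e^{-c/\alpha}$ by \eqref{eq:tail}. Define $W_{k+1}=(1-\beta)W_k+\alpha w_k$ with $W_{k_0}=0$. The noise cancels in the error system
\[
E_{k+1}-W_{k+1}=A_k(E_k-W_k)+\beta\Psi(\Sigma_k)W_k+\beta q_k .
\]
Since $\|A_k\|=\rho$, it follows that
\[
\E\|E_k\|\le6H\rho^k+\frac{\sup_j\E\|W_j\|+2H^2e^{-c/\alpha}}{1-\bar\gamma}.
\]

Each coordinate of $W_j$ is a sum of martingale differences bounded by $4H\alpha$, with total conditional variance at most $4H^2\alpha$. Hence $\E e^{\pm tW_j(x)}\le e^{4H^2\alpha t^2}$ for $0<t\le1/(4H\alpha)$. This gives
\[
\E\|W_j\|\le\frac{\ln(2m)}t+4H^2\alpha t .
\]
For small $\alpha$, the minimizing $t$ is allowed and yields $4H\sqrt{\alpha\ln(2m)}$. Decreasing $\bar\alpha$ absorbs the exponentially small term and proves \eqref{eq:finite}.
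\end{proof}

At $\lambda=0$, the rate $\rho$ is the decay rate of~\cite{lee} for uniform sampling. Both terms in \eqref{eq:finite} decrease as $\lambda$ increases, at the cost of longer rollouts. At $\lambda=1$, the rate per iteration does not depend on the discount factor.

Combining the results above settles every fixed horizon.

\begin{theorem}[Classification]\label{thm:classification}
Let $n\in\{1,2,\ldots,\infty\}$, and suppose that Assumptions~\ref{as:sampling}--\ref{as:steps} hold. The $n$-step algorithm converges almost surely to $Q^*$ for all finite discounted alternating games, all initial tables, and all diminishing step-sizes if and only if $n\in\{1,2,\infty\}$.
\end{theorem}
\begin{proof}
\Cref{thm:two} covers $n=1,2$, and \cref{thm:geometric} with $\lambda=1$ covers $n=\infty$. For any other $n$, apply \cref{thm:failure} with $K=\infty$ and $\alpha_k=1/(k+k_0)$ for large $k_0$.
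\end{proof}

\section*{Conclusion}
We have classified the fixed horizons for which minimax Q-learning with greedy rollouts and uniform sampling converges in all alternating games. The loss of a linear comparison system is harmless for one or two steps. For every finite horizon from three steps on, it permits a stable sliding equilibrium away from the solution. Geometric horizons avoid this failure and admit a finite-time bound for small step-sizes. It remains open to classify all horizon distributions, and to decide whether the step-size threshold in \cref{thm:finite} can be taken inverse polynomial in the parameters of the game.

\appendices

\section{Proof of \cref{prop:averaging}}\label{app:averaging}

Choose a closed ball $U$ around $\bar Q$, of radius at most $\varrho$, on which all inequalities defining regularity hold with a uniform margin. Stop the process when it first leaves $U$. It obeys
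\[
Q_{k+1}=Q_k+\beta_kF(Q_k,\xi_k)+\alpha_kw_k,
\]
where $\xi_k$ denotes the greedy choices. The field $F$ does not depend on $M$. Unsubscripted constants in this proof are also independent of $M$. We may assume $\alpha_0\le M^{-4}$, since otherwise the assertion holds after enlarging its leading constant.

By (S2), an update changes the gap of a single switch or follower by at most $C\alpha_k$. For large $M$, it changes the gap of a leader by at most $2M^2\alpha_k$, and this change has conditional second moment at least $M^4\alpha_k^2/m$. For each gap $u$, put
\[
\psi_k:=\sqrt{u_k^2+(L\alpha_k)^2},
\]
with $L=M^2$ for leaders and $L=M$ for the other switches.

A \emph{window} is an interval of indices on which $\sum\alpha_k\le1$. Consider the following finitely many stopped martingales: the coordinates of $\sum\alpha_kw_k$, the coordinates of $\sum\alpha_k\xi_{s,k}w_k$ for each leader $s$, and the martingale parts of the sequences $\psi_k$. Their increments are bounded by $C_M\alpha_k$. On a window starting at $i$, we have $\sum\alpha_k^2\le\alpha_i$. By the maximal Azuma inequality, outside an event of probability at most $C_M\sum_{i<K}e^{-c_M/\alpha_i}$, each of these martingales changes by at most $1/M$ on every window up to time $K$.

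We work on this good event and show that the process does not leave $U$. All sums below run over an arbitrary window of steps taken before the process is stopped.

We use one elementary observation twice. Suppose that $(a_k)$ is bounded and $|\sum\alpha_ka_k|\le\eta$ on all windows, where $1/M\le\eta\le1$. If $\varphi$ is Lipschitz on $U$, then
\begin{equation}\label{eq:freeze}
\Big|\sum\alpha_k\varphi(Q_k)a_k\Big|\le C\sqrt\eta .
\end{equation}
To see this, cut the window into $O(\eta^{-1/2})$ pieces of length at most $\sqrt\eta$. On each piece, $Q_k$ varies by $O(\sqrt\eta)$, so $\varphi$ can be replaced by its initial value with a total error of $O(\sqrt\eta)$.

\emph{Step 1: the gaps of single switches and followers are small.}
While such a gap keeps a strict sign, its drift points toward zero and is bounded away from zero. Each such run starts within $C\alpha_0$ of zero. Splitting it into maximal windows gives $|u_k|\le C/M$ throughout. Consequently,
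\begin{equation}\label{eq:balance1}
\Big|\sum\alpha_kd_t(Q_k,\xi_k)\Big|\le C/M .
\end{equation}
Taylor's formula and $\alpha_{k+1}\le\alpha_k$ give
\[
\E[\psi_{k+1}-\psi_k|{\cal F}_k]\le-c\alpha_k\,\mathbb I\{|u_k|>M\alpha_k\}+C\alpha_k/M .
\]
Since $0\le\psi_k\le C/M$, summation yields
\begin{equation}\label{eq:tight}
\sum\alpha_k\,\mathbb I\{|u_k|>M\alpha_k\}\le C/M .
\end{equation}

\emph{Step 2: leaders rarely switch.}
Now let $u$ be a leader's gap. On $|u|\le4M^2\alpha_k$, the convex function $\sqrt{u^2+(M^2\alpha_k)^2}$ has second derivative at least $c/(M^2\alpha_k)$. The lower bound on the second moment gives
\[
\E[\psi_{k+1}-\psi_k|{\cal F}_k]\ge cM^2\alpha_k\,\mathbb I\{|u_k|\le2M^2\alpha_k\}-C\alpha_k-M^2(\alpha_k-\alpha_{k+1}).
\]
The sequence $\psi_k$ is bounded, and the leader can change its choice only when $|u_k|\le2M^2\alpha_k$. Hence
\begin{equation}\label{eq:rare}
\sum\alpha_k|\xi_{s,k+1}-\xi_{s,k}|\le C/M^2 .
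\end{equation}

\emph{Step 3: followers balance conditionally on their leaders.}
Let $u$ be the gap of a follower $t$ with leader $s$, and let $\chi_k$ be $u_k$ clipped to $[-2M\alpha_k,2M\alpha_k]$. For large $M$,
\[
|(u_{k+1}-u_k)-(\chi_{k+1}-\chi_k)|\le C\alpha_k\,\mathbb I\{|u_k|>M\alpha_k\}+2M(\alpha_k-\alpha_{k+1}).
\]
Summation by parts and \eqref{eq:rare} give $|\sum\xi_{s,k}(\chi_{k+1}-\chi_k)|\le C/M$. Using \eqref{eq:tight} and subtracting the martingale part, we obtain
\begin{equation}\label{eq:balance2}
\Big|\sum\alpha_k\xi_{s,k}d_t(Q_k,\xi_k)\Big|\le C/M .
\end{equation}

\emph{Step 4: the gaps of leaders are small.}
Given $\xi_s$, every function of $\xi_t$ with conditional mean zero is a multiple of $d_t$. Thus $d_s-\bar d_s$ is a combination of $d_t$ and $\xi_sd_t$ with coefficients that are Lipschitz on $U$. By \eqref{eq:freeze}, \eqref{eq:balance1}, and \eqref{eq:balance2}, its weighted window sums are $O(M^{-1/2})$.

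The drift $\bar d_s$ points toward zero with a uniform margin. The argument of Step~1 therefore gives
\begin{equation}\label{eq:balance3}
|u_{s,k}|\le CM^{-1/2},\qquad\Big|\sum\alpha_kd_s(Q_k,\xi_k)\Big|\le CM^{-1/2}.
\end{equation}

\emph{Step 5: averaging.}
For a single switch, the functions with mean zero under $\nu_Q$ are the multiples of $d_t$. For a pair, they are spanned by $d_t$, $\xi_sd_t$, and $d_s$. It follows that $F-\bar F$ is a combination of these functions with Lipschitz coefficients. Applying \eqref{eq:freeze} to \eqref{eq:balance1}, \eqref{eq:balance2}, and \eqref{eq:balance3} shows that its weighted window sums are $O(M^{-1/4})$.

Let $\hat Q_k$ be the orthogonal projection of $Q_k$ on $\cal T$. Then $\|Q_k-\hat Q_k\|\le CM^{-1/2}$, and on every window,
\[
\Big\|\hat Q_j-\hat Q_i-\sum_{k=i}^{j-1}\beta_k\bar F(\hat Q_k)\Big\|\le CM^{-1/4}.
\]
The trap is an exponentially stable equilibrium of $\dot Q=\bar F(Q)$ on $\cal T$. Hence there are $r,T>0$ such that solutions starting within distance $r$ of $\bar Q$ stay in the ball of half the radius of $U$, and lie within distance $r/2$ from time $T$ onward. By Gronwall's inequality, $\hat Q_k$ follows such a solution up to time $T+1$ with error $O(M^{-1/4})$. For large $M$, it therefore returns within distance $r$ without $Q_k$ leaving $U$. Repeating this argument from $Q_0=\bar Q$ completes the proof.

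\section{Proof of \cref{lem:defect}}\label{app:defect}

In this proof, $\ell_k:=(\Sigma_{k+1}-\Sigma_k)z_{k+1}$, so that $\|\ell_k\|\le2D$. Constants $C$ depend only on $m$ and $\gamma$.

We prove the lemma for sequences that select entries only from given nonempty sets ${\cal I}_s\subset{\cal X}_s$, by induction on $\sum_s|{\cal I}_s|$. If all these sets are singletons, then $\ell_k=0$.

For the induction step, define the seminorms
\[
[z]_s:=\max_{x\in{\cal I}_s}z(x)-\min_{x\in{\cal I}_s}z(x),\qquad[z]:=\max_s\,[z]_s .
\]
Let $\cal C$ be the convex set of stochastic matrices whose row $s$ is supported on ${\cal I}_s$. For $\Sigma,\Sigma'\in{\cal C}$, coordinate $s$ of $(\Sigma'-\Sigma)z$ is at most $[z]_s$ in absolute value. If $(I-\theta P\Sigma)z=(I-\theta P\Sigma')z'+\zeta$, then
\begin{equation}\label{eq:resolvent}
z'-z=(I-\theta P\Sigma')^{-1}\big(\theta P(\Sigma'-\Sigma)z-\zeta\big),
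\end{equation}
and therefore
\begin{equation}\label{eq:seminorm}
[z']\le3H([z]+\|\zeta\|).
\end{equation}
If $\zeta=0$ and the two matrices differ only in row $s$, the same calculation gives $[z']_s\le3H[z]_s$.

Let $\kappa>0$ be small in terms of $\eta$, as specified in Case~1. Put $\eta_1:=\min\{\eta/4,\kappa/(48H)\}$. By the induction hypothesis, there are a block length $B$ and $\varepsilon\le\kappa/(96H)$ such that $\E\|\sum_{k<B}\ell_k\|\le\eta_1B$ whenever at least one of the allowed entries is excluded.

Put $L:=4DB$. Call a multiple $k$ of $B$ \emph{near} if $[z_k]\le L$, and \emph{far} otherwise. At a far time, some allowed entry differs from the selected value at its state by more than $2DB$. By (A2), it cannot be selected during the next block. Thus
\begin{equation}\label{eq:far}
\E\Big[\Big\|\sum_{j=k}^{k+B-1}\ell_j\Big\|\,\Big|\,{\cal F}_k\Big]\le\eta_1B\qquad\text{at every far time }k\le N-B .
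\end{equation}
A final incomplete block contributes at most $2DB$.

\emph{Case 1: $[v(\Sigma)]\le3H\kappa$ for some $\Sigma\in{\cal C}$.}
By \eqref{eq:seminorm}, $[v(\Sigma)]\le9H^2\kappa$ for every $\Sigma\in{\cal C}$. Use \eqref{eq:far} until the first near time $i$, if there is one. From that time onward, use the identity
\[
\sum_{k=i}^{N-1}\ell_k=(\Sigma_N-\Sigma_i)z_N-\sum_{k=i}^{N-1}(\Sigma_k-\Sigma_i)(z_{k+1}-z_k).
\]
Separating drifts and martingales bounds its expected norm by $L+C\sqrt N+C(\kappa+\varepsilon)N$. Choose $\kappa$ so that $C\kappa\le\eta/4$. The total is then at most $\eta N+C_\eta$.

\emph{Case 2: $[v(\Sigma)]>3H\kappa$ for every $\Sigma\in{\cal C}$.}
We show that the expected number of near times is bounded. Condition on the history at a near time $k$, and choose $s$ with $[v(\Sigma_k)]_s>3H\kappa$. Define
\[
{\cal V}:=\{v(\Sigma):\Sigma\in{\cal C}\text{ agrees with }\Sigma_k\text{ outside row }s\}.
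\]
By \eqref{eq:resolvent}, this set lies on the line through $v(\Sigma_k)$ with direction $(I-\theta P\Sigma_k)^{-1}Pe_s$. It is connected, so it is convex. By the one-row version of \eqref{eq:seminorm}, each $v\in{\cal V}$ satisfies $[v]_s\ge\kappa$. This is the rank-one property: no average of these drifts can preserve the tie at $s$.

Let $T$ be a large multiple of $B$, put $k':=k+T$, and suppose that $k'\le N$. With $q:=|{\cal X}_s|/m$, the next $T$ sampled entries all lie in ${\cal X}_s$ with probability $q^T$. Condition on this event. Only row $s$ changes, and each increment on ${\cal X}_s$ has conditional mean within $\varepsilon/q$ of $v(\Sigma_j)/q$. Conditioning on the later samples does not affect this mean, because each of them lies in ${\cal X}_s$ with the same conditional probability $q$.

With conditional probability at least $1/2$, the martingale part of these $T$ increments has norm at most $C\sqrt T$. Convexity of $\cal V$ then gives, for all $t\ge0$ and all sufficiently large $T$,
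\begin{equation}\label{eq:kick}
[z_{k'}+tv(\Sigma_{k'})]_s\ge\kappa(T/q+t)-2\varepsilon T/q-L-C\sqrt T\ge\frac\kappa2(T+t).
\end{equation}

Now condition on a history up to $k'$ for which \eqref{eq:kick} holds. Since $(I-\theta P\Sigma_j)v(\Sigma_j)=\Delta$ for all $j$, telescoping gives
\[
(I-\theta P\Sigma_{k'+t})z_{k'+t}=(I-\theta P\Sigma_{k'})\big(z_{k'}+tv(\Sigma_{k'})\big)+\zeta_t,
\]
where
\[
\zeta_t:=\sum_{j=k'}^{k'+t-1}\Big((I-\theta P\Sigma_j)\big(z_{j+1}-z_j-v(\Sigma_j)\big)-\theta P\ell_j\Big).
\]
Take $T\ge12HL/\kappa$. By \eqref{eq:seminorm} and \eqref{eq:kick}, the time $k'+t$ can be near only if
\[
\|\zeta_t\|\ge\frac{\kappa(T+t)}{12H}.
\]

Before the first such near time, all blocks are far. By (A3) and \eqref{eq:far}, each block increment of $\zeta$ then has conditional mean of norm at most $(2\varepsilon+\eta_1)B\le\kappa B/(24H)$. So a return after $i$ blocks requires a martingale, with block increments bounded by $CB$, to have norm at least $\kappa(T+iB)/(24H)$. Azuma's inequality and a sum over $i\ge1$ show that this has probability at most $1/2$ once $T$ is large. The choice of $T$ depends only on $\eta$, $m$, and $\gamma$.

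We have shown that from any near time $k$, with conditional probability at least $p:=m^{-T}/4$, there is no near time in $[k+T,N]$. The expected number of near times is therefore at most $T/(Bp)$. Together with \eqref{eq:far}, this gives
\[
\E\Big\|\sum_{k<N}\ell_k\Big\|\le\eta_1N+2D(T/p+B),
\]
which completes the induction.

\end{document}
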